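\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\M}{\mathcal M}
\newcommand{\Mh}{\hat{\mathcal M}}
\newcommand{\E}{\mathbb E}
\newcommand{\Eh}{\hat{\mathbb E}}
\newcommand{\PP}{\mathbb P}
\newcommand{\sub}{\operatorname{sub}}
\newcommand{\spn}{\operatorname{sp}}

\title{Optimal Data Acquisition without a Simulator:\\ The Minimax Error Exponent for Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reinforcement learning experiment in the field cannot jump to a state of its choice. All of its data come from one trajectory of an unknown system. This paper determines how fast the probability of selecting a wrong policy can decay with the length of that trajectory. For discounted Markov decision processes with $S$ states, $A$ actions, effective horizon $H$, diameter at most $D$ and action gaps at least $\Delta$, we prove that the best worst-case exponent is
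\[
\Theta\!\left(\frac{\Delta^2}{SD\,\big(H^2+A\min\{D,H\}^2\big)}\right),
\]
with universal constants and no logarithmic factors. A polynomial-time algorithm attains this rate without knowing the gap or the budget, and the guarantee bounds its actual error probability. This answers the robust optimality question of Hu, Hu and Zhou (2026) without the generative model on which their benchmark rests. The algorithm steers toward randomly drawn state-action pairs in its current model, weights those pairs by linear programming, and lets its successive models vote. The method also gives the minimax exponent for $\epsilon$-optimal policies and, for small gaps, the exponent $\Theta(\Delta^2/(dDH^2))$ under linear function approximation in dimension $d$.
\end{abstract}

\section{Introduction}

Reinforcement learning is often proposed for systems that can be observed only by operating them. An experimenter runs the system for an agreed number of periods and then recommends a control policy. The natural model is a Markov decision process (MDP) with unknown rewards and transitions. The experimenter chooses the actions, but the system chooses the states.

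\begin{example}[Maintenance Trial]
A plant has one machine on which to compare maintenance policies. Testing a repair on a worn machine restores the machine, so a second test must wait until it has worn again. The plant does not know in advance which operating modes lead to which kinds of wear.
\end{example}

\citet{HHZ} proposed to judge such experiments by the exponential rate at which the probability of false selection (PFS) decays with the budget. They call an algorithm \emph{robustly optimal} if it attains the order of the best worst-case rate over MDPs with gaps at least $\Delta$. With $H=1/(1-\gamma)$, they bound that rate above by order $\Delta^2/(SAH^3)$ and reach order $\Delta^2/(SAH^4)$. They leave the design of a robustly optimal algorithm open.

Their analysis also leaves the motivating application uncovered, for two reasons. The worst-case results assume a generative model, which supplies samples from any state-action pair on request. Moreover, the guarantee evaluates the rate of a static rule at the algorithm's limiting sampling proportions. It does not bound the PFS of the adaptive algorithm, which is determined by the rare runs on which those proportions go wrong.

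Removing both restrictions raises three difficulties. First, misleading data can hide a route, and uniformly random actions may need time exponential in $S$ to find it again. Second, the optimal actions need more samples than the others, although finding them is the purpose of the experiment. Third, both problems must be solved with exponentially small failure probability, at a confidence level that depends on the unknown gap.

\subsection{Main Contributions}

\subsubsection{Minimax Rate.}
We determine the worst-case optimal exponent along a single trajectory, up to universal constants, jointly in $S$, $A$, $H$, $\Delta$ and the diameter $D$ (Theorem~\ref{thm:main}). The rate is $\Delta^2/(SADH^2)$ when $D\ge H$. It is $\Delta^2/(SAD^3)$ when $H/\sqrt A\le D\le H$. For smaller diameters it is $\Delta^2/(SDH^2)$, and the number of actions drops out. One might have expected $\Delta^2/(SADH^3)$, obtained by charging $D$ steps for each simulated sample. The true rate is larger by a factor of order at least $H$.

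\subsubsection{Algorithm.}
We give a polynomial-time algorithm with a matching bound on its PFS at every budget (Theorem~\ref{thm:upper}). Two results drive the proof. The first shows that a model which wrongly makes some state hard to reach is refuted at rate $1/(SAD)$, using only plans computed in that model. The second constructs sampling weights that protect against all gap sizes at once. The algorithm uses no confidence intervals or exploration bonuses.

\subsubsection{Extensions.}
The same algorithm attains the minimax exponent $\Theta(\epsilon^2/(SADH^2))$ for $\epsilon$-optimal policies. A variant that is not told $D$ remains robustly optimal whenever $D\le e^{H/\Delta}$. For linear MDPs, where \citet{HHZ} also leave optimality open, we obtain the minimax order for small gaps.

\subsection{Literature Review}

\subsubsection{Reinforcement Learning.}
Best policy identification has mostly been studied at fixed confidence. \citet{AP} treat the generative model, and \citet{AGP} treat a single trajectory. Their bounds already charge optimal and suboptimal pairs differently, as our rate does. They control the stopping time almost surely or in expectation, which does not control its exponentially rare upper tail. \citet{TJP} consider linear MDPs.

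For communicating MDPs, \citet{TPVL} give a general sample collection procedure. \citet{TDK} and \citet{Wang} study average-reward identification from one trajectory. These are sample complexity results at a prescribed confidence level. To our knowledge, the minimax fixed-budget exponent along a trajectory was not known.

We borrow several tools from this literature. The total variance argument follows \citet{AMK}, in the span-dependent form of \citet{ZC}. Our lower bound combines slow states with a navigation tree, as in \citet{JOA}. Maximizing visits to each target in turn is a device of reward-free exploration \citep{JKSY}, and Lemma~\ref{lem:trap} is a relative of the explore-or-exploit lemma of \citet{KS}.

\subsubsection{Ranking and Selection.}
\citet{GJ} derived the exponent of a static allocation. The best static exponent cannot in general be matched on every instance \citep{Deg,Gol}, and \citet{LW} examine what is gained by tracking the allocation that attains it. These limits motivate a worst-case criterion. \citet{KTH} study minimax exponents through a game in which an allocation is chosen in response to the empirical distribution. Our sampling weights are an explicit strategy in a game of this kind. \citet{FC} convert fixed-confidence algorithms into fixed-budget ones at a logarithmic loss.

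\subsubsection{Adaptive Experiment Design.}
We use the estimation-to-decisions principle of \citet{FKQR}: the cumulative Hellinger error of an online predictor is small, so it suffices to make every bad prediction costly. Lemma~\ref{lem:vote} is a version of that standard argument. Our work lies in making the cost as large as possible under unknown dynamics. In the linear setting we use the designs of \citet{KW}, taken over policies as in \citet{WJ} and weighted by variance as in \citet{Kit}.

\medskip
Section~\ref{sec:model} states the problem and the minimax rate. Section~\ref{sec:alg} develops the algorithm, Section~\ref{sec:ext} gives the extensions, and Section~\ref{sec:con} concludes. Proofs are in the Electronic Companion.

\section{Data Acquisition along a Single Trajectory}\label{sec:model}

\subsection{Communicating Discounted MDPs}

An MDP $\M$ has $S$ states, $A$ actions per state, a transition kernel $P$, and random rewards in $[0,1]$ with means $r$. The discount factor is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. We write $z=(s,a)$ for a pair, $s_z$ for its state, and $P_zf=\sum_{s'}P(s'|z)f(s')$. The span of $f$ is $\spn f=\max f-\min f$. The letters $c$ and $C$ denote positive universal constants.

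Let $V^\pi$ be the value of a policy and $V^*$ the optimal value. Define
\[
\Delta_z=V^*(s_z)-r_z-\gamma P_zV^*,\qquad \sub_\M(\pi)=\|V^*-V^\pi\|_\infty .
\]
The \emph{diameter} is the maximum, over ordered pairs of states, of the smallest expected time needed to go from the first to the second. For $D\ge1$, let $\mathfrak M(D)$ be the class of MDPs with diameter at most $D$. Let $\mathfrak M(D,\Delta)$ contain those with a unique optimal policy $\pi^*$ and $\Delta_z\ge\Delta$ at every suboptimal pair.

An algorithm knows $S$, $A$ and $\gamma$. From a given initial state it chooses actions for $T$ periods, observing each reward and next state. It may randomize, but it cannot reset the system. It then outputs a deterministic stationary policy $\hat\pi_T$.

\subsection{Efficiency Measure and Robust Optimality}

The worst-case optimal exponent is
\[
\mathcal R^*(D,\Delta)=\sup_{\text{algorithms}}\ \inf_{\M\in\mathfrak M(D,\Delta)}\ \liminf_{T\to\infty}-\frac1T\log\PP_\M(\hat\pi_T\ne\pi^*).
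\]
The supremum includes algorithms that know $D$, $\Delta$ and $T$.

\begin{definition}[Robust Optimality]
An algorithm is \emph{robustly optimal} if its worst-case exponent over $\mathfrak M(D,\Delta)$ is at least a universal constant times $\mathcal R^*(D,\Delta)$.
\end{definition}

This is the criterion of \citet{HHZ}, applied to the algorithm's own PFS and with a diameter bound in place of the generative model. Put
\[
\mathcal C=SD\big(H^2+A\min\{D,H\}^2\big).
\]

\begin{theorem}\label{thm:main}
Suppose that $S\ge8$, $A\ge2$, $\gamma\ge1/2$, $D\ge8(\log_AS+4)$ and $0<\Delta\le1/64$. Then
\[
c\,\frac{\Delta^2}{\mathcal C}\le\mathcal R^*(D,\Delta)\le C\,\frac{\Delta^2}{\mathcal C}.
\]
\end{theorem}

The two terms of $\mathcal C$ have different sources. A comparison between actions can turn on a single random transition whose outcomes differ in value by $\min\{D,H\}$. Each of the $SA$ pairs may require such a comparison. An optimal action can also be repeated, so that its error accumulates to scale $H$, but there are only $S$ optimal pairs. In both cases one informative observation can take $D$ periods.

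\begin{remark}\label{rem:oracle}
A condition on $D$ is unavoidable, since every MDP has diameter at least $\log_AS-3$ \citep{JOA}. The hard instances can be taken ergodic. On them, the rate function $\mathcal R(\M,\pi)$ of \citet{HHZ} is at most $C\Delta^2/\mathcal C$ for every stationary behavior policy $\pi$. Our algorithm therefore also matches the worst-case order of their oracle, which chooses its behavior policy knowing the MDP.
\end{remark}

\section{Algorithm with Optimal Data Acquisition}\label{sec:alg}

The algorithm works in rounds and keeps its model fixed within each round. We first measure how much a round reveals about errors in that model. We then choose the rounds so that a model recommending the wrong policy is always exposed.

\subsection{Information in a Round}

Replace each observed reward by a Bernoulli variable with that mean. This preserves all values. The outcome of playing $z$ is then an element $o=(R,s')$ of a set of size $2S$, with law $\M(\cdot|z)$.

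A \emph{model} $\Mh$ assigns an outcome distribution with full support to each pair. We write $\hat r$, $\hat P$, $\hat V$, $\hat\Delta_z$ and $\Eh$ for its mean rewards, kernel, optimal value, gaps and expectations. Its squared Hellinger error at $z$ is
\[
h_z=1-\sum_o\sqrt{\Mh(o|z)\M(o|z)}.
\]
The total variation distance between the two outcome laws is at most $\sqrt{2h_z}$. In the tabular setting we use the add-one estimator
\begin{equation}\label{eq:laplace}
\Mh(o|z)=\frac{N(z,o)+1}{N(z)+2S},
\end{equation}
where $N$ counts the observations made before the round.

Fix the starting state and the strategy of a round. Let $\omega$ be its record, including any internal randomization. Let $\PP$ and $\hat\PP$ be the laws of $\omega$ under $\M$ and $\Mh$. The \emph{information} of the round is
\[
I=1-\sum_\omega\sqrt{\hat\PP(\omega)\PP(\omega)}.
\]

\begin{lemma}\label{lem:vote}
Consider $K$ rounds, each of at most $\ell$ periods, with at most $T$ periods in total. Let the model $\Mh_k$ of round $k$ be determined by the earlier rounds. Suppose that, on every sample path,
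\[
\prod_{k=1}^K\ \prod_{t\in\text{round }k}\frac{\Mh_k(o_t|z_t)}{\M(o_t|z_t)}\ge e^{-\Gamma}.
\]
Call a fixed set of models bad, and suppose that $1-I\le e^{-\kappa}$ in every round with a bad model. Then
\[
\PP_\M(\text{at least $K/2$ of the models are bad})\le e^{(\Gamma-\kappa K)/2}.
\]
The estimator \eqref{eq:laplace} satisfies the first hypothesis with $\Gamma=2S^2A(\ell+1)\log(T+1)$.
\end{lemma}

Fix an even round length $L$. The \emph{probe} for a pair $z$ is a policy that maximizes the expected number of plays of $z$ in $L$ periods under $\Mh$. It is found by backward induction. Let $v_z(s)$ be its value from state $s$, and let $k_z=\max_sv_z(s)\ge1$. Let $I_z(s)$ be its information when started at $s$.

\begin{definition}
A model is \emph{$L$-navigable} if, in that model, every state can be reached from every state in fewer than $L/2$ periods with probability at least $1/2$.
\end{definition}

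By repeated attempts, an $L$-navigable model has diameter at most $L$.

\begin{lemma}\label{lem:probe}
Let $X$ be the sum of $h_{z_t}$ over a round. Every strategy satisfies
\begin{equation}\label{eq:info}
I\ge\tfrac14\Eh\big[1-e^{-2X}\big]\ge\tfrac15\Eh\min\{X,1\}.
\end{equation}
Every probe satisfies $I_z(s)\ge\frac1{16}v_z(s)\min\{h_z,1/k_z\}$. If $\Mh$ is $L$-navigable, then $I_z(s)\ge\frac1{64}\min\{k_zh_z,1\}$.
\end{lemma}

The next lemma covers the case in which the model has lost a route. The erroneous pairs need not be easy to reach individually. Their combined effect is nevertheless visible to the probes, from every starting state.

\begin{lemma}\label{lem:trap}
If $\M$ has diameter at most $L/16$ and $\Mh$ is not $L$-navigable, then $\sum_zI_z(s)\ge2^{-15}$ for every state $s$.
\end{lemma}

\subsection{Sampling Weights}

Let $B=\min\{L,H\}$. The discounted occupancy measures of $\Mh$, over all policies and initial distributions, form the polytope
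\[
\mathcal O=\Big\{\mu\ge0:\ \sum_z\mu_z=H,\quad \sum_a\mu_{sa}\ge\gamma\sum_z\mu_z\hat P(s|z)\ \text{ for all }s\Big\}.
\]
If $\nu$ is the initial distribution of $\mu$, then every function $f$ on states satisfies
\begin{equation}\label{eq:flow}
\sum_z\mu_z\big(f(s_z)-\gamma\hat P_zf\big)=\nu f.
\end{equation}
Define the Bellman error $e_z(f)=(\hat r_z+\gamma\hat P_zf)-(r_z+\gamma P_zf)$.

\begin{lemma}\label{lem:error}
Suppose that $\spn f\le2B$ and $\hat P_zf-f(s_z)\le2$ for all $z$. Let $Z$ be a set of pairs with $\xi:=\sum_{z\in Z}k_zh_z\le1$. Then every $\mu\in\mathcal O$ satisfies
\[
\sum_{z\in Z}\mu_z|e_z(f)|\le40\sqrt\xi\,\min\{B\mu(Z),H\}.
\]
\end{lemma}

Pairs thus need extra accuracy only if a nearly optimal policy can play them often. We find such pairs in stages, beginning with the largest occupancy. Each stage asks for the cheapest way to play the remaining pairs a prescribed number of times. This question does not involve $\Delta$.

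\begin{algorithm}[Sampling Weights]\label{alg:w}
Given $\Mh$ and $L$, let $J=\lceil\log_2(H/B)\rceil$. Let $U$ be the set of all pairs, and set $W_z=1$ for all $z$. For each stage $j=J,J-1,\dots,1$, give every pair a load of zero and repeat the following steps $2S$ times.
\begin{enumerate}
\item Find $\mu\in\mathcal O$ minimizing $\sum_z\mu_z\hat\Delta_z$ subject to $\mu(U)\ge2^j$. If this linear program is infeasible, end the stage.
\item Raise the load of each $z\in U$ at speed $\mu_z$ until some pair in $U$ has load one. Remove one such pair from $U$, and set its weight to $2^{J+j}$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:weights}
The weights satisfy $\sum_zW_z\le S(A+16H^2/B^2)$. Suppose that $\Mh$ is $L$-navigable and that $\M$ has a unique optimal policy with gaps at least $\Delta\in(0,1]$. If
\[
\sum_zW_zk_zh_z\le\Big(\frac{\Delta}{8000B}\Big)^2,
\]
then $\pi^*$ is the unique optimal policy of $\Mh$.
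\end{lemma}

\subsection{Probe-and-Vote Algorithm}

\begin{algorithm}[Probe-and-Vote]\label{alg:main}
Given $D$, let $L=2\lceil8D\rceil$. In round $k=1,2,\dots$, take the following steps.
\begin{enumerate}
\item Form the model $\Mh_k$ by \eqref{eq:laplace}. Compute an optimal policy $\pi_k$ of this model and the weights of Algorithm~\ref{alg:w}.
\item Draw a pair $z$ with probability
\[
q_z=\frac1{2SA}+\frac{W_z}{2\sum_{z'}W_{z'}}.
\]
\item Run the probe for $z$ for $L$ periods from the current state.
\end{enumerate}
At budget $T$, let $K=\lfloor T/L\rfloor$. The \emph{score} of a policy $\pi$ is the smallest $x$ such that $\sub_{\Mh_k}(\pi)\le x$ for more than half of the indices $k\le K$. Output a policy of least score among $\pi_1,\dots,\pi_K$, or any policy if $K=0$.
\end{algorithm}

A round requires at most $2SJ+1$ linear programs and one backward induction. The vote requires $K^2$ policy evaluations. The total running time is polynomial in $S$, $A$, $D$, $T$ and the encoding length of $\gamma$.

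\subsection{Optimality Analysis}

\begin{theorem}\label{thm:upper}
For every $\Delta\in(0,1]$, every $\M\in\mathfrak M(D,\Delta)$ and every $T\ge1$, Algorithm~\ref{alg:main} satisfies
\[
\PP_\M(\hat\pi_T\ne\pi^*)\le(T+1)^{20S^2AD}\exp\Big(-c\,\frac{T\Delta^2}{\mathcal C}\Big).
\]
\end{theorem}

Under the conditions of Theorem~\ref{thm:main}, one algorithm is therefore robustly optimal for all gap sizes simultaneously. The bound is summable in $T$, so the algorithm is also strongly consistent.

\section{Extensions}\label{sec:ext}

\subsection{Near-Optimal Policies}

Without a gap assumption, every action may be worth repeating, and all $SA$ pairs need the higher accuracy.

\begin{theorem}\label{thm:eps}
For every $\epsilon\in(0,1]$, every $\M\in\mathfrak M(D)$ and every $T\ge1$, Algorithm~\ref{alg:main} satisfies
\[
\PP_\M\big(\sub_\M(\hat\pi_T)>\epsilon\big)\le(T+1)^{20S^2AD}\exp\Big(-c\,\frac{T\epsilon^2}{SADH^2}\Big).
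\]
Under the conditions of Theorem~\ref{thm:main}, with $\epsilon$ in place of $\Delta$, no algorithm has a worst-case exponent over $\mathfrak M(D)$ larger than $C\epsilon^2/(SADH^2)$.
\end{theorem}

\subsection{Unknown Diameter}

The diameter bound is used only in Lemma~\ref{lem:trap}. Trying several round lengths removes it.

\begin{theorem}\label{thm:free}
There is an algorithm, given only $S$, $A$, $\gamma$ and $T$, whose exponent on every $\M\in\mathfrak M(D,\Delta)$ is at least
\[
\frac{c}{\mathcal C/\Delta^2+SAD\log^2(2D)},
\]
for all $D\ge1$ and $\Delta\in(0,1]$.
\end{theorem}

If $D\le e^{H/\Delta}$, the second term in the denominator is at most a constant times the first.

\subsection{Linear Function Approximation}

Let $\Phi$ be a known $d$-dimensional space of functions on pairs. An MDP is \emph{linear} if $r$ and every function $z\mapsto P(s'|z)$ belong to $\Phi$. This includes the linear MDPs of \citet{HHZ}. In this subsection, the reward and the next state are independent given the pair.

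\begin{theorem}\label{thm:linear}
There is an algorithm, given $\Phi$, $D$ and $T$, such that every linear $\M\in\mathfrak M(D)$ and every $\epsilon\in(0,1]$ satisfy
\[
\liminf_{T\to\infty}-\frac1T\log\PP_\M\big(\sub_\M(\hat\pi_T)>\epsilon\big)\ge\frac{c}{dD\,(H^2/\epsilon^2+D^2)}.
\]
\end{theorem}

The exponent does not depend on $S$ or $A$. If the gaps are at least $\Delta\le\min\{1/64,H/D\}$, then taking $\epsilon=\Delta/2$ gives a PFS exponent of order $\Delta^2/(dDH^2)$. Tabular MDPs with two actions are linear with $d=2S$. Theorem~\ref{thm:main} therefore shows that this order is optimal in the worst case over feature spaces, for even $d\ge16$, $\gamma\ge1/2$ and $D\ge8(\log_2d+4)$.

\section{Conclusions}\label{sec:con}

We have determined the worst-case value of a fixed experimental budget when an MDP must be explored along one trajectory. The rate is tight in all five parameters and is attained in polynomial time. At the level of worst-case exponents, learning how to move through the system costs only a constant factor relative to a stationary design chosen with full knowledge.

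Several questions remain. We have not optimized the constants or tested the algorithm numerically, and the prefactor in Theorem~\ref{thm:upper} implies a large, although polynomial, initial budget. Our guarantees are minimax and do not give instance-wise optimality. We also do not know whether the additive terms in Theorems~\ref{thm:free} and~\ref{thm:linear} are necessary.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\begin{center}\Large\bf Electronic Companion: Proofs of Statements\end{center}

\section{Proof of Lemma~\ref{lem:vote}}

Let $Y_k$ be the product of the likelihood ratios in round $k$, and let $I_k$ be the information of that round. The strategy is the same under both laws, so $\E_\M[\sqrt{Y_k}\mid\text{past}]=1-I_k>0$. Hence $\prod_k\sqrt{Y_k}/(1-I_k)$ has mean one. If at least $K/2$ models are bad, this product is at least $e^{-\Gamma/2+\kappa K/2}$. Markov's inequality proves the first claim.

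For the second claim, first let the counts in \eqref{eq:laplace} be updated after every period. Suppose that $z$ is played $n$ times with outcome counts $(n_o)$. The product of the predicted probabilities at $z$ is
\[
\binom{n+2S-1}{2S-1}^{-1}\frac{\prod_on_o!}{n!}\ \ge\ (T+1)^{-2S}\prod_o\M(o|z)^{n_o},
\]
because a multinomial probability is at most one. Over all pairs, this contributes $2S^2A\log(T+1)$ to $\Gamma$.

Now freeze the counts at their values $N_k$ at the start of round $k$. The denominators can only decrease. Each occurrence of $(z,o)$ in that round therefore has its predicted probability multiplied by at least
\[
\frac{N_k(z,o)+1}{N_{k+1}(z,o)+1}.
\]
There are at most $\ell$ such occurrences per round, so the product over all rounds is at least $(T+1)^{-\ell}$. There are $2S^2A$ choices of $(z,o)$, which gives the stated $\Gamma$. \qed

\section{Proof of Lemma~\ref{lem:probe}}

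Let $\Lambda=\PP(\omega)/\hat\PP(\omega)$ and $\Pi=\prod_t(1-h_{z_t})>0$. Conditioning on one period at a time gives
\begin{equation}\label{eq:mart}
\Eh\big[\sqrt\Lambda/\Pi\big]=1.
\end{equation}
Also $\Eh\Lambda=1$. H\"older's inequality with exponents $2,4,4$ yields
\[
1-I=\Eh\Big[\big(\sqrt\Lambda/\Pi\big)^{1/2}\Lambda^{1/4}\Pi^{1/2}\Big]\le(\Eh\Pi^2)^{1/4}\le\big(\Eh e^{-2X}\big)^{1/4}.
\]
Since $(1-I)^4\ge1-4I$ and $1-e^{-2x}\ge\frac45\min\{x,1\}$, this proves \eqref{eq:info}.

Let $N$ be the number of plays of $z$ by its probe, so that $\Eh N=v_z(s)$. Given a play of $z$ at time $t$, the expected number of plays from $t$ onward is at most $k_z$. Hence $\Eh N^2\le2k_zv_z(s)$. Put $x=\frac12\min\{h_z,1/k_z\}$. Then
\[
4I_z(s)\ge\Eh[1-e^{-xN}]\ge xv_z(s)-x^2k_zv_z(s)\ge\tfrac12xv_z(s),
\]
which is the second claim.

Let $p_z(s)$ be the largest probability, in $\Mh$, of reaching $s_z$ from $s$ in fewer than $L/2$ periods. The largest expected number of plays of $z$ in $L/2$ periods is attained from $s_z$. It is at least $k_z/2$, as one sees by splitting $L$ periods into two halves. Traveling to $s_z$ and then collecting these plays shows that
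\begin{equation}\label{eq:hit}
v_z(s)\ge p_z(s)k_z/2.
\end{equation}
In a navigable model $p_z(s)\ge1/2$, and the last claim follows. \qed

\section{Proof of Lemma~\ref{lem:trap}}

Suppose that $\sum_zI_z(s)<2^{-15}$ for some $s$. We show that $\Mh$ is $L$-navigable.

Run any history-dependent policy from $s$ for $L/2$ periods. Let $N_z$ count its plays of $z$, and let $X=\sum_zh_zN_z$. By \eqref{eq:hit} and Lemma~\ref{lem:probe},
\[
\Eh\min\{h_zN_z,1\}\le\min\{h_zv_z(s),p_z(s)\}\le2v_z(s)\min\{h_z,1/k_z\}\le32I_z(s).
\]
Summing over $z$ gives $\Eh\min\{X,1\}\le2^{-10}$. The event $G=\{X>1/128\}$ therefore has $\hat\PP(G)\le1/8$.

Stop the experiment when the chosen pair would bring the running sum of $h_{z_t}$ above $1/128$, before its outcome is observed. Early stopping occurs exactly on $G$. In the stopped experiment, \eqref{eq:mart} still holds and $\Pi\ge1-1/128$. Thus $\Eh\sqrt\Lambda\ge1-1/128$, and the two stopped laws are within $1/8$ in total variation. For any event $F$ of the full experiment, $F\cup G$ is determined by the stopped record. Consequently,
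\[
\hat\PP(F)\ge\hat\PP(F\cup G)-\tfrac18\ge\PP(F)-\tfrac14.
\]

Fix states $u$ and $u'$. Use the policy that goes first to $u$ and then to $u'$, each time as fast as possible in $\M$. Let $F$ be the event that it finishes in fewer than $L/2$ periods. Its expected duration in $\M$ is at most $L/8$, so $\PP(F)\ge3/4$ and $\hat\PP(F)\ge1/2$. By the strong Markov property, the second leg reaches $u'$ from $u$ in fewer than $L/2$ periods with probability at least $1/2$ in $\Mh$. \qed

\section{Proof of Lemma~\ref{lem:error}}

Adding a constant to $f$ changes neither the hypotheses nor $e_z(f)$, so assume $0\le f\le2B$. Let $\sigma_z^2$ be the variance of $R+\gamma f(s')$ under $\Mh(\cdot|z)$.

For two probabilities $p$ and $\hat p$, we have $p-\hat p=2\sqrt{\hat p}\,(\sqrt p-\sqrt{\hat p})+(\sqrt p-\sqrt{\hat p})^2$. Multiply by $R+\gamma f(s')$, centered under $\Mh$, and sum over outcomes. The centered variable is at most $3B$ in absolute value, so Cauchy--Schwarz gives
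\begin{equation}\label{eq:bern}
|e_z(f)|\le3\sigma_z\sqrt{h_z}+6Bh_z\le11B\sqrt{h_z}.
\end{equation}
Since $h_z\le\xi$ on $Z$, this proves the bound involving $B\mu(Z)$.

Next put $b_z=f(s_z)-\gamma\hat P_zf\ge-2$. By \eqref{eq:flow}, $\sum_z\mu_z(b_z)_+\le2B+2H\le4H$. Applying \eqref{eq:flow} to $f^2$ gives
\[
\sum_z\mu_z\gamma^2\big(\hat P_zf^2-(\hat P_zf)^2\big)\le\sum_z\mu_z\big(f(s_z)^2-(\gamma\hat P_zf)^2\big)\le4B\sum_z\mu_z(b_z)_+\le16BH.
\]
The reward has variance at most $1/4$. Therefore
\begin{equation}\label{eq:var}
\sum_z\mu_z\sigma_z^2\le33BH.
\end{equation}
Splitting time into blocks of length $L$ gives
\begin{equation}\label{eq:occ}
\mu_z\le\frac{k_z}{1-\gamma^L}\le k_z\Big(1+\frac HL\Big)\le\frac{2Hk_z}{B}.
\end{equation}
Thus $\sum_{z\in Z}\mu_zh_z\le2H\xi/B$. By \eqref{eq:bern}, \eqref{eq:var} and Cauchy--Schwarz,
\[
\sum_{z\in Z}\mu_z|e_z(f)|\le3\sqrt{66}\,H\sqrt\xi+12H\xi\le40H\sqrt\xi. \qquad\qed
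\]

\section{Proof of Lemma~\ref{lem:weights}}

Let $Z_j$ be the set removed in stage $j$. Since $|Z_j|\le2S$ and $2^J<2H/B$,
\[
\sum_zW_z\le SA+2S\cdot2^{2J+1}\le SA+16SH^2/B^2.
\]

\emph{Step 1: Lemma~\ref{lem:error} applies to $V^*$.}
If an MDP has diameter at most $L$ and mean rewards in an interval of length $w$, then its optimal value satisfies
\begin{equation}\label{eq:span}
\spn V\le wB.
\end{equation}
Indeed, shift the rewards into $[0,w]$ and let $\tau$ be the travel time from $u$ to $u'$. Then $V(u)\ge\E[\gamma^\tau]V(u')$, so $V(u')-V(u)\le wH\,\E[1-\gamma^\tau]\le wB$.

Write $e_z=e_z(V^*)$. The function $V^*$ solves the Bellman optimality equation for the kernel $\hat P$ and rewards $\hat r-e$. Hence $\spn V^*\le(1+2\|e\|_\infty)B$. The hypothesis gives $\sqrt{2h_z}\le1/(8B)$, so also $\|e\|_\infty\le(1+\spn V^*)/(8B)$. Together these imply $\|e\|_\infty\le1/3$ and $\spn V^*\le2B$. The same Bellman equation gives
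\[
\hat P_zV^*-V^*(s_z)\le(1-\gamma)\hat P_zV^*+|e_z|\le2.
\]
Thus, for every set $Z$ on which the weights are at least $w\ge1$, Lemma~\ref{lem:error} yields
\begin{equation}\label{eq:level}
\sum_{z\in Z}\mu_z|e_z|\le\frac{\Delta}{200\sqrt w}\min\{\mu(Z),H/B\}.
\end{equation}

\emph{Step 2: comparison of true and estimated losses.}
For $\mu\in\mathcal O$, define
\[
y(\mu)=\frac1\Delta\sum_z\mu_z\Delta_z,\qquad \hat y(\mu)=\frac1\Delta\sum_z\mu_z\hat\Delta_z.
\]
Applying \eqref{eq:flow} to $V^*$ and to $\hat V$ gives
\begin{equation}\label{eq:identity}
\Delta\big(y(\mu)-\hat y(\mu)\big)=\sum_z\mu_ze_z-\nu(\hat V-V^*).
\end{equation}
Let $U_j$ be the set $U$ after stage $j$, and let $U_{J+1}$ contain all pairs. We prove by downward induction on $i=J+1,\dots,1$ that
\begin{equation}\label{eq:inv}
\min\{\mu(U_i),H/B\}\le2^i+5y(\mu)\qquad\text{for all }\mu\in\mathcal O.
\end{equation}
The case $i=J+1$ holds by the choice of $J$.

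Fix $j\in\{0,\dots,J\}$ and assume \eqref{eq:inv} for all $i>j$. The pairs are partitioned into $U_{j+1}$ and the sets $Z_i\subseteq U_{i+1}$ with $j<i\le J$. Writing $y=y(\mu)$, we obtain from \eqref{eq:level} that
\[
\sum_z\mu_z|e_z|\le\frac\Delta{200}\Big(2^{j+1}+5y+\sum_{i=j+1}^J\frac{2^{i+1}+5y}{2^{(J+i)/2}}\Big)
\le\frac\Delta{200}\big(2^{j+1}+7+10y\big)\le\frac\Delta{20}(2^j+y).
\]
Insert in \eqref{eq:identity} the occupancy of an optimal policy of $\Mh$ from a state $s$. It has $\hat y=0$, which gives $\hat V(s)-V^*(s)\le2^j\Delta/20$. The occupancy of $\pi^*$ in $\Mh$ has $y=0$, and gives $\hat V(s)-V^*(s)\ge-2^j\Delta/20$. Using \eqref{eq:identity} once more,
\begin{equation}\label{eq:compare}
|y(\mu)-\hat y(\mu)|\le\frac{2^j+y(\mu)}{10}\qquad\text{for all }\mu\in\mathcal O.
\end{equation}

\emph{Step 3: the induction step.}
Let $j\ge1$. If stage $j$ ends by infeasibility, then $\mu(U_j)<2^j$ for all $\mu$, and \eqref{eq:inv} holds for $i=j$.

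Otherwise the stage distributes a total load of at least $2S$. No load exceeds one, so the $S$ optimal pairs of $\M$ receive at most $S$. In some iteration, the solution $\mu^\circ$ therefore places at least half of its mass within $U$ on suboptimal pairs. Fix that iteration and its set $U\supseteq U_j$.

We have $y(\mu^\circ)\ge2^{j-1}$, so \eqref{eq:compare} gives $\hat y(\mu^\circ)\ge0.35\cdot2^j$. Since $\mu^\circ$ minimizes $\hat y$, another application of \eqref{eq:compare} shows that
\begin{equation}\label{eq:costly}
\mu(U)\ge2^j\quad\Longrightarrow\quad y(\mu)\ge2^j/5.
\end{equation}
Now take any $\mu$ with $\mu(U)>2^j$, and let $t=2^j/\mu(U)$. Let $\mu^*\in\mathcal O$ be an occupancy of $\pi^*$. Applying \eqref{eq:costly} to $t\mu+(1-t)\mu^*$ gives $ty(\mu)\ge2^j/5$, that is, $\mu(U)\le5y(\mu)$. This proves \eqref{eq:inv} for $i=j$.

\emph{Step 4: conclusion.}
The induction shows that \eqref{eq:compare} holds with $j=0$. Every occupancy of an optimal policy of $\Mh$ therefore has $y\le1/9$. If a deterministic optimal policy of $\Mh$ differed from $\pi^*$ at $s$, its occupancy from $s$ would have $y\ge1$. \qed

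\section{Proof of Theorem~\ref{thm:upper}}

Call a model bad unless $\pi^*$ is its unique optimal policy. A round that starts at $s$ has information $I=\sum_zq_zI_z(s)$. If its model is not $L$-navigable, Lemma~\ref{lem:trap} gives $I\ge2^{-16}/(SA)$.

If the model is bad and $L$-navigable, Lemma~\ref{lem:weights} and $W_z\ge1$ give
\[
\sum_zW_z\min\{k_zh_z,1\}\ge\min\Big\{1,\sum_zW_zk_zh_z\Big\}\ge\Big(\frac\Delta{8000B}\Big)^2.
\]
Apply Lemma~\ref{lem:probe} and the bound on $\sum_zW_z$. In both cases,
\begin{equation}\label{eq:kappa}
I\ge\kappa:=\frac{c\,\Delta^2}{S(H^2+AB^2)}.
\end{equation}

If fewer than half of the models are bad, then $\pi^*$ is a candidate with score zero, and every other policy has a positive score. Lemma~\ref{lem:vote} therefore bounds the PFS by
\[
(T+1)^{S^2A(L+1)}\exp\big(-\kappa\lfloor T/L\rfloor/2\big).
\]
Finally, $L\le18D$, $B\le18\min\{D,H\}$ and $e^{\kappa/2}\le T+1$. \qed

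\section{Proof of Theorem~\ref{thm:main} and Remark~\ref{rem:oracle}}\label{ec:lower}

Theorem~\ref{thm:upper} gives the first inequality. For the second, we construct two finite families of MDPs with deterministic rewards.

\emph{Common structure.}
Let $n=\lfloor S/8\rfloor$. Arrange $S-3n$ states in an $A$-ary tree, filled in breadth-first order. It has depth at most $\log_AS+1$ and at least $n+1$ leaves. Action $a$ leads to the $a$th child, or to the root if that child does not exist. Unless stated otherwise, action $1$ pays $1/2$ and all other actions pay zero.

Choose $n$ leaves $u_1,\dots,u_n$, avoiding the leaf reached from the root by repeating action $1$. Attach three states $s_i,g_i,b_i$ to each $u_i$. Action $1$ pays $3/4$ at $g_i$ and $1/4$ at $b_i$. At these two states, every action exits with probability $p=8/D$ and otherwise stays. A \emph{gamble with bias $\beta$} is an action at $s_i$ that pays $1/2$ and leads to $g_i$ with probability $1/2+\beta$, and otherwise to $b_i$.

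\begin{itemize}
\item \emph{Family I.} Every action at $u_i$ leads to $s_i$. Every action at $s_i$ is a gamble, with bias $0$ for action $1$ and $-x$ for the others. The states $g_i,b_i$ exit to the root.
\item \emph{Family II.} At $u_i$, action $2$ pays $1/2$ and leads to $s_i$, and the other actions lead to the root. At $s_i$, action $1$ is a gamble with bias $-x$, and the other actions lead to the root. The states $g_i,b_i$ exit to $s_i$.
\end{itemize}
Each family consists of this base MDP and the alternatives obtained by changing one bias from $-x$ to $x$. The number of alternatives is $F=n(A-1)$ in Family I and $F=n$ in Family II.

\emph{Gaps.}
Subtract $H/2$ from all values, and let $\lambda=1-\gamma+\gamma p$. Repeating action $1$ gives the root value zero. If the exit state of $g_i,b_i$ has value $w$, a gamble with bias $\beta$ has value
\[
\frac{\gamma\beta}{2\lambda}+\frac{\gamma^2p}{\lambda}\,w.
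\]

In Family I, take $x=4\lambda\Delta/\gamma\le\min\{1/8,\,72\Delta/\min\{D,H\}\}$. The gambles have values $0$ and $\pm2\Delta$.

In Family II, repeating the gamble gives $s_i$ the value $\gamma\beta H/(2(1+\gamma p))$. Take
\[
x=\frac{4(1+\gamma p)\Delta}{\gamma^2H}\le\frac{32\Delta}{H}\le\frac14.
\]
Then action $2$ at $u_i$ has value $\pm2\Delta$, and action $1$ has value zero.

Consider the policy that takes the best of these choices and plays action $1$ elsewhere. Its values on the tree and at the states $s_i$ are at most $4\Delta\le1/16$ in absolute value. Every action paying zero is therefore worse by at least $1/4$. This verifies the Bellman optimality equation and shows that all gaps are at least $2\Delta$. Each alternative has a different optimal policy from its base MDP.

\emph{Diameter.}
Let $\rho=\log_AS+4+D/8\le D/4$. The root can be reached from any state in expected time at most $\rho$. From the root, each tree node and each $s_i$ is within $D/8$ steps. In Family I, a specified $g_i$ or $b_i$ needs two attempts on average, and expected time at most $2\rho$. In Family II, it needs at most four attempts from $s_i$ on average, and expected time at most $4+3D/8$. The diameter is thus at most $7D/8$, and both families lie in $\mathfrak M(D,\Delta)$.

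\emph{Testing bound.}
Between two gambles there must be an exit from a slow state. Under any algorithm, the expected number of gambles in $T$ periods is therefore at most $1+pT$. In the base MDP, one of the $F$ gambles with bias $-x$ is played at most $(1+pT)/F$ times in expectation.

For $x\le1/4$, the Kullback--Leibler divergence between Bernoulli laws with means $1/2-x$ and $1/2+x$ is at most $22x^2$ in either direction. By the chain rule, the divergence between the laws of the whole experiment is at most $22x^2(1+pT)/F$. The Bretagnolle--Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$ \citep[Theorem 14.2]{LS}. Hence some member of the family has PFS at least
\[
\tfrac14\exp\big(-22x^2(1+pT)/F\big).
\]
The family is finite, so one member does so for infinitely many $T$. Its exponent is at most $22x^2p/F$. The two families give
\[
\mathcal R^*(D,\Delta)\le C\min\Big\{\frac{\Delta^2}{SAD\min\{D,H\}^2},\ \frac{\Delta^2}{SDH^2}\Big\}\le\frac{2C\Delta^2}{\mathcal C}.
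\]

\emph{Remark~\ref{rem:oracle}.}
Mix every transition row with the uniform distribution, with a small weight $\zeta\le p$. The MDPs become ergodic, and by continuity they remain in $\mathfrak M(D,\Delta)$. The divergences do not increase, and the expected number of gambles is at most $1+3pT$. The bound therefore changes only by a constant.

Finally, merge each $g_i$ with $b_i$. Under a stationary behavior policy, the merged chain does not depend on the biases. The stationary frequencies of the gambles are thus the same throughout a family, and they sum to at most $3p$. The rate function of \citet{HHZ} is at most the frequency-weighted divergence of any one alternative. Changing the least frequent of the $F$ gambles bounds it by $66x^2p/F$. \qed

\section{Proof of Theorem~\ref{thm:eps}}

Call a model \emph{$\eta$-accurate} if, for every $\mu\in\mathcal O$ and every function $g$ on states,
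\[
\sum_z\mu_z|e_z(\hat V+g)|\le\eta(1+\|g\|_\infty).
\]

\begin{lemma}\label{lem:score}
If $\eta\le1/15$ and more than half of the models are $\eta$-accurate, then the output of the vote satisfies $\sub_\M(\hat\pi_T)\le15\eta$.
\end{lemma}

\begin{proof}
Fix an accurate model, and let $\hat V^\pi$ be the value of $\pi$ in it. Applying \eqref{eq:flow} to $V^\pi$ gives $\hat V^\pi(s)-V^\pi(s)=\sum_z\mu_ze_z(V^\pi)$, where $\mu$ is the occupancy of $\pi$ from $s$. Hence
\[
\|\hat V^\pi-V^\pi\|_\infty\le\eta\big(1+\|V^\pi-\hat V\|_\infty\big).
\]
For an optimal policy of the model, this gives $\|V^\pi-\hat V\|_\infty\le2\eta$, so $\hat V-V^*\le2\eta$. For an optimal policy of $\M$, it gives $V^*-\hat V\le\eta(1+\|V^*-\hat V\|_\infty)$. Thus $\|V^*-\hat V\|_\infty\le2\eta$, and every policy satisfies
\[
|\sub_\M(\pi)-\sub_{\Mh}(\pi)|\le4\eta+\eta\sub_\M(\pi).
\]

The candidate of an accurate model therefore has true suboptimality at most $5\eta$. Its suboptimality in every accurate model is at most $10\eta$, and so is its score. Two majorities intersect, so the output has suboptimality at most $10\eta$ in some accurate model. Its true suboptimality is at most $14\eta/(1-\eta)\le15\eta$.
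\end{proof}

Let $\Mh$ be $L$-navigable with $\xi=\sum_zk_zh_z\le1$. By \eqref{eq:span} and the Bellman equation, $\spn\hat V\le B$ and $\hat P_z\hat V-\hat V(s_z)\le1$. Lemma~\ref{lem:error} therefore applies to $\hat V$. Moreover, by \eqref{eq:occ} and Cauchy--Schwarz,
\[
\sum_z\mu_z|e_z(\hat V+g)-e_z(\hat V)|\le2\|g\|_\infty\sum_z\mu_z\sqrt{2h_z}\le4H\sqrt\xi\,\|g\|_\infty.
\]
The model is thus $40H\sqrt\xi$-accurate.

Call a model bad if it is not $(\epsilon/15)$-accurate. A bad navigable model has $\sum_z\min\{k_zh_z,1\}\ge(\epsilon/(600H))^2$. Since $q_z\ge1/(2SA)$, Lemmas~\ref{lem:probe} and~\ref{lem:trap} give $I\ge c\epsilon^2/(SAH^2)$ in every round with a bad model. Lemmas~\ref{lem:vote} and~\ref{lem:score} prove the probability bound.

For the converse, use Family II of Section~\ref{ec:lower} with $\Delta=\epsilon$, and make all of the actions $1,\dots,A-1$ at $s_i$ gambles with bias $-x$. The optimal policy repeats a best gamble, so the values computed there are unchanged. The wrong action at $u_i$ loses at least $2\epsilon$. Hence no deterministic policy is $\epsilon$-optimal in both the base MDP and an alternative. Now $F=n(A-1)$, and the testing bound gives the exponent $C\epsilon^2/(SADH^2)$. \qed

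\section{Proof of Theorem~\ref{thm:free}}

Use rounds of length $\ell=\lceil\sqrt T\rceil$, with the estimator \eqref{eq:laplace} and the same vote. Each round has two parts.

First, for each $j\ge1$, run $\lfloor\ell/(2^{j+1}j(j+1))\rfloor$ probes of length $2^j$, with independent uniform targets. This takes at most $\ell/2$ periods. Second, find the smallest power of two $\hat L\in[2,\ell/2]$ for which the model is $\hat L$-navigable. If one exists, run $\lfloor\ell/(2\hat L)\rfloor$ probes of length $\hat L$, with targets drawn from the distribution $q$ computed for $\hat L$. Act arbitrarily in any remaining periods.

By successive conditioning, $1-I$ for the round is at most the product, over its probes, of the largest value of $1-I$ over starting states. Let $L^*$ be the power of two in $[16D,32D)$. Take $T$ large, and consider a model for which $\pi^*$ is not the unique optimal policy.

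If the model is not $L^*$-navigable, Lemma~\ref{lem:trap} applied to the probes of length $L^*$ gives
\[
-\log(1-I)\ge\frac{c\,\ell}{SAD\log^2(2D)}.
\]
Otherwise $\hat L\le L^*$. Lemmas~\ref{lem:probe} and~\ref{lem:weights} make no assumption on the diameter of $\M$, so \eqref{eq:kappa} holds for each probe in the second part, with $B=\min\{\hat L,H\}$. This gives $-\log(1-I)\ge c\,\ell\Delta^2/\mathcal C$. Since $\Gamma=O(\sqrt T\log T)$, Lemma~\ref{lem:vote} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:linear}}

We keep the round length $L=2\lceil8D\rceil$ and the vote. We change the estimator and the strategy within a round.

\emph{Estimator.}
The linear MDPs $(r,P)$ form a compact convex set. The constant function $\sum_{s'}P(s'|\cdot)$ lies in $\Phi$, so this set contains the MDP $\M_0$ with mean rewards $1/2$ and uniform transitions. Let $\zeta=T^{-1/4}/2$. Take as models the mixtures $(1-\zeta)\M'+\zeta\M_0$ of mean rewards and kernels, with $\M'$ linear and with reward and next state independent.

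On this set, the negative log-likelihood of a round is convex and has gradient of norm $O(1/\zeta)$. Here the implied constants may depend on $S$, $A$ and $L$. Projected online gradient descent on a set of bounded diameter, with gradients bounded by $G$, has regret $O(G\sqrt K)$ on every sequence of $K$ convex losses \citep{Zin}. The model $(1-\zeta)\M+\zeta\M_0$ gives each outcome at least $(1-\zeta)^2$ times its true probability. Hence Lemma~\ref{lem:vote} applies with $\Gamma=O(\sqrt T/\zeta+\zeta T)=o(T)$. Both $\M$ and $\Mh$ are linear, so $z\mapsto e_z(f)$ and $z\mapsto(\hat P_z-P_z)f$ belong to $\Phi$ for every $f$.

\emph{Designs.}
Every finite family of positive semidefinite quadratic forms $Q_i$ on $\Phi$ has a mixture $\bar Q$ with $Q_i\le d\,\bar Q$ for all $i$. To see this, factor out the common null space and maximize $\log\det\bar Q$. The first-order condition is $\operatorname{tr}(\bar Q^{-1}Q_i)\le d$. We call such a mixture a \emph{design}. The policies below range over the finitely many deterministic history-dependent policies of the stated length.

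\emph{Case 1: the model is not $L$-navigable.}
From the current state, run a policy drawn from a design for the forms
\[
Q_\pi(\psi)=\Eh^\pi\sum_{t<L/2}\psi(z_t)^2.
\]
Let $u,u'$ witness the failure of navigability. Let $f_1,f_2$ be the minimal expected hitting times of $u,u'$ in $\M$, and put $\psi_i(z)=(\hat P_z-P_z)f_i$. Then $\psi_i(z)^2\le2D^2h_z$. The sum of $h_{z_t}$ over $L/2$ periods is at most $(L/2)\min\{X,1\}$, so \eqref{eq:info} gives $\bar Q(\psi_i)\le5D^2LI$.

Consider the policy that goes to $u$ and then to $u'$ as fast as possible in $\M$. Let $\tau$ be its completion time, truncated at $L/2$. The failure of navigability implies $\Eh\tau\ge L/4$. The remaining expected travel time, computed in $\M$, starts at most $2D$ and is nonnegative. Under $\Mh$, its expected change in a period of leg $i$ is $-1+\psi_i(z_t)$. By Cauchy--Schwarz and the design property,
\[
\frac L4\le\Eh\tau\le2D+\sum_{i=1}^2\sqrt{\frac L2\,d\,\bar Q(\psi_i)}\le\frac L8+4DL\sqrt{dI}.
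\]
Hence $I\ge1/(1024\,dD^2)$.

\emph{Case 2: the model is $L$-navigable.}
Let $\sigma_z^2$ be the variance of $R+\gamma\hat V(s')$ in the model, and let $n=\lceil B/2\rceil\le\min\{B,L/2\}$. Draw a state $u$ and a policy $\pi$ from a design for the forms
\[
Q_{u,\pi}(\psi)=\Eh^\pi_u\,Y(\psi),\qquad Y(\psi)=\sum_{t<n}\frac{\psi(z_t)^2}{\sigma_{z_t}^2+B}.
\]
Maximize the model probability of reaching $u$ in fewer than $L/2$ periods, and on arrival follow $\pi$ for $n$ periods. Let $X'$ be the sum of $h_{z_t}$ over these $n$ periods. Arrival has model probability at least $1/2$, so by \eqref{eq:info} the design average of $\Eh^\pi_u\min\{X',1\}$ is at most $10I$.

Splitting time into blocks of length $n$, as in \eqref{eq:occ}, gives $\sum_z\mu_z\psi(z)^2/(\sigma_z^2+B)\le(3H/B)\,d\,\bar Q(\psi)$. With \eqref{eq:var} and Cauchy--Schwarz, every $\mu\in\mathcal O$ and $\psi\in\Phi$ therefore satisfy
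\begin{equation}\label{eq:lin}
\sum_z\mu_z|\psi(z)|\le11H\sqrt{d\,\bar Q(\psi)}.
\end{equation}

First take $\psi(z)=\gamma(\hat P_z-P_z)g$ with $\|g\|_\infty\le1$. Then $\psi(z)^2\le8h_z$, so $Y(\psi)\le8X'/B\le8\min\{X',1\}$. Hence $\bar Q(\psi)\le80I$.

Next take $\psi(z)=e_z(\hat V)$, and let $m=\max\{1,\|\psi\|_\infty\}$. By \eqref{eq:bern}, either $|\psi(z)|\le6\sigma_z\sqrt{h_z}$ or $|\psi(z)|\le12Bh_z$. In both cases $\psi(z)^2\le36m(\sigma_z^2+B)h_z$. Also $Y(\psi)\le m^2$. It follows that $Y(\psi)\le36m^2\min\{X',1\}$ and $\bar Q(\psi)\le360m^2I$. Starting a policy at a pair where $|\psi|$ is largest gives
\[
\|\psi\|_\infty^2\le4B^2d\,\bar Q(\psi)\le1440H^2dI\,m^2.
\]
If $dI<1/(1440H^2)$, this forces $m=1$. Then \eqref{eq:lin}, applied to both choices of $\psi$, shows that the model is $210H\sqrt{dI}$-accurate.

\emph{Conclusion.}
In both cases, a round whose model is not $(\epsilon/15)$-accurate has
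\[
I\ge\frac{c}{d\,(H^2/\epsilon^2+D^2)}.
\]
Lemmas~\ref{lem:vote} and~\ref{lem:score}, with $K=\lfloor T/L\rfloor$ and $L\le18D$, complete the proof. \qed

\end{document}
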